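\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{titlesec}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\titleformat{\section}[runin]{\bfseries}{\thesection.}{0.5em}{}[.]
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.5em}{}[.]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Yset}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\large\textbf{\MakeUppercase{On Non-Reducible Multi-Player Control Problems:
Uniqueness and Superlinear Convergence from One Contraction}}}
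\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
\textbf{Abstract.} Karl and P\"orner showed that a multi-player control problem with
individual observation domains has a unique Nash equilibrium if the regularization
parameter exceeds an explicit offset, and that the semi-smooth Newton method converges
to it locally superlinearly. We give a short, self-contained proof of both results.
The equilibrium and all Newton iterates are fixed points of the same contraction,
followed by different projections, and the error estimate in Banach's theorem compares
them. Neither semi-smooth calculus nor a norm gap is needed.
\end{quote}

\section{Introduction}
Our subject is a Nash equilibrium problem (NEP) in which $N$ players steer a common
state. Player $\nu$ chooses a control $u^\nu\in L^2(\Omega)$ from a box $\Uad^\nu$,
observes the state $Su$ produced by $u=(u^1,\dots,u^N)$ on a set
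$\Omega_\nu\subseteq\Omega$, and solves
\begin{equation}\tag{$P_\nu$}\label{P}
\min_{u^\nu\in\Uad^\nu}\ f_\nu(u):=\frac12\norm{Su-y_d^\nu}_{L^2(\Omega_\nu)}^2
+\frac\alpha2\norm{u^\nu}_{L^2(\Omega)}^2 .
\end{equation}
An equilibrium is a tuple $u$ that solves these $N$ problems simultaneously. If a state
constraint $Su\le\psi$ is treated by an augmented Lagrange method \cite{KKSW}, one is
led to the augmented NEP
\begin{equation}\tag{$P_\nu^{AL}$}\label{PAL}
\min_{u^\nu\in\Uad^\nu}\ f_\nu(u)+\frac1{2\rho}\norm{w(u)_+}_{L^2(\Omega)}^2,
\qquad w(u):=\mu+\rho(Su-\psi),
\end{equation}
where $w_+=\max(w,0)$. For a common observation domain the game reduces to a single
convex control problem \cite[Proposition 3.10]{HSK}. Karl and P\"orner \cite{KP}
studied the non-reducible case of different domains. Under a lower bound on $\alpha$
they proved that both games have a unique equilibrium
\cite[Theorems 2.2 and 2.4]{KP}, that the semi-smooth Newton method converges to it
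locally superlinearly, and that the method has found it once the active sets repeat
\cite[Theorem 4.4]{KP}. We prove all these statements, with the same bound and for the
same algorithm, in Theorems \ref{thm:unique} and \ref{thm:newton}.

The convergence proof in \cite{KP} follows the theory of Hinterm\"uller, Ito and Kunisch
\cite{HIK} and Ulbrich \cite{U}. It shows that $\max$ and the projection onto a box are
semi-smooth from $L^q$ to $L^2$ for $q>2$, and carries this through two nested
nonsmooth maps by a chain rule. It then rearranges the Newton equation so that the
Lax--Milgram theorem applies, checks coercivity a second time, and invokes the abstract
convergence theorem. Schiela \cite{S} gave a concise version of the general theory,
based on the continuity of superposition operators, which also uses a norm gap.

Three observations replace these steps.
\begin{enumerate}
\item With $w(u)_+$ as an additional unknown, the augmented game becomes one equation
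$x=P_Cz(x)$ with a box $C$ and an \emph{affine} map $z$. Hence no chain rule is needed.
\item A Newton step is the same equation with $C$ replaced by an affine subspace. Hence
the contraction that yields the equilibrium also yields the Newton iterate and bounds
its error by a residual. No Newton derivative has to be inverted.
\item At each point this residual takes one of three values, which do not depend on the
iterate. Hence it vanishes wherever it is small enough, and compactness of $S$ gives
the superlinear rate within $L^2$.
\end{enumerate}

Several ingredients are borrowed. The splitting of the tracking term in
Lemma \ref{lem:K} is that of \cite{KP}; we need it only once. Solving a coercive
variational inequality by a projected contraction is the classical argument of Lions
and Stampacchia \cite{LS}. Thus for existence and uniqueness alone the idea is known,
and the saving is that this argument now also carries the convergence theorem.
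Treating a multiplier as a further player is common in finite-dimensional games, see
e.g.\ \cite[Section 2.1]{TK}. That the linearization error lives only where a kink is
crossed underlies the semi-smoothness proof in \cite{HIK}, and the argument for the
stopping rule goes back to \cite{BIK}. Newton methods for contractions are studied in
\cite{ACHP}, where Newton differentiability is a hypothesis.

Section \ref{sec:nep} contains the reformulation and the contraction, and
Section \ref{sec:newton} treats the Newton method. The proofs use only Banach's fixed
point theorem, dominated convergence, and basic facts on convexity, projections and
compact operators in Hilbert space.

\section{The Equilibrium Problem}\label{sec:nep}
We first write the game as a fixed point equation and then solve this equation for an
arbitrary closed convex constraint set.

\subsection{Problem Setting}
Let $\Omega\subset\mathbb R^n$ be a bounded domain and $U:=L^2(\Omega)^N$. Norms and
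inner products without index are those of $L^2(\Omega)$, or operator norms. The sets
$\Omega_\nu$ are measurable with characteristic functions $\chi_\nu$, and
$Z:=\bigcup_\nu\Omega_\nu$. Let $\alpha,\rho>0$ and
$y_d^\nu,\mu,\psi,u_a^\nu,u_b^\nu\in L^2(\Omega)$ with $u_a^\nu\le u_b^\nu$. We put
\[
\Uad^\nu:=\{v\in L^2(\Omega): u_a^\nu\le v\le u_b^\nu\},\qquad
\Uad:=\prod_{\nu=1}^N\Uad^\nu,\qquad Su:=\sum_{\nu=1}^NS_\nu u^\nu,
\]
where each $S_\nu\colon L^2(\Omega)\to L^2(\Omega)$ is linear and compact. This includes
the elliptic solution operators of \cite{KP}: they are bounded from $H^{-1}(\Omega)$ to
$L^q(\Omega)\hookrightarrow L^2(\Omega)$, and the embedding
$L^2(\Omega)\hookrightarrow H^{-1}(\Omega)$ is compact. Pointwise statements are meant
almost everywhere.

For $\lambda\in L^2(\Omega)$ define the adjoint states $p=(p^1,\dots,p^N)$ by
\[
p^\nu(u,\lambda):=S_\nu^*\big(\chi_\nu(Su-y_d^\nu)+\lambda\big).
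\]
The cost in \eqref{PAL} is convex and differentiable in $u^\nu$ with gradient
$\alpha u^\nu+p^\nu(u,w(u)_+)$. So $u$ is an equilibrium if and only if
\begin{equation}\label{eq:opt}
u=P_{\Uad}\big(-\tfrac1\alpha p(u,\lambda)\big)\quad\text{with}\quad\lambda=w(u)_+ ,
\end{equation}
where $P$ denotes the metric projection. Both equations are projections onto boxes.
To combine them, let
\[
X:=U\times L^2(\Omega),\qquad
\norm{(u,\lambda)}_X^2:=\alpha\norm{u}_U^2+\tfrac1\rho\norm{\lambda}^2 .
\]
This is a weighted $L^2$ space over $N+1$ disjoint copies of $\Omega$, and we treat its
elements as scalar functions on that union. Set
\[
a:=(u_a,0),\quad b:=(u_b,+\infty),\quad C:=\{x\in X:a\le x\le b\},\quad
z(u,\lambda):=\big(-\tfrac1\alpha p(u,\lambda),\,w(u)\big).
\]
Then $P_C$ is the pointwise projection onto $[a,b]$, and for $x=(u,\lambda)$ system
\eqref{eq:opt} reads
\begin{equation}\label{eq:fix}
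x=P_Cz(x).
\end{equation}
The map $z\colon X\to X$ is affine, and its linear part is the compact operator
\[
K(u,\lambda)=\Big(\big(-\tfrac1\alpha S_\nu^*(\chi_\nu Su+\lambda)\big)_{\nu=1}^N,\
\rho Su\Big).
\]
We write all proofs for \eqref{PAL}. For \eqref{P} one deletes the last component of
$X$ and every term containing $\lambda$, $w$ or $\rho$.

\subsection{Existence and Uniqueness of Equilibria}
The following condition is \cite[Assumption 2.1]{KP}.

\begin{assumption}\label{ass}
With $B_\nu:=\chi_Z(S_\nu-\chi_\nu S_\nu)$ it holds that
$\alpha>\alpha_0:=\frac14\sum_{\nu=1}^N\norm{B_\nu}^2$.
\end{assumption}

The offset $\alpha_0$ enters through a single inequality.

\begin{lemma}\label{lem:K}
For all $x\in X$ we have $(Kx,x)_X\le\frac{\alpha_0}{\alpha}\norm{x}_X^2$.
\end{lemma}

\begin{proof}
Let $x=(u,\lambda)$, $y:=\chi_ZSu$ and $d:=\sum_\nu B_\nu u^\nu$. Then
$\sum_\nu\chi_\nu S_\nu u^\nu=y-d$, and this function vanishes outside $Z$. The terms
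$\mp(\lambda,Su)$ in $(Kx,x)_X$ cancel, so
\[
(Kx,x)_X=-(y,y-d)=\tfrac14\norm{d}^2-\norm{y-\tfrac12d}^2
\le\alpha_0\norm{u}_U^2\le\tfrac{\alpha_0}{\alpha}\norm{x}_X^2
\]
by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:contr}
Under Assumption \ref{ass} there are $\gamma\in(0,1]$ and $\kappa\in[0,1)$ with the
following property. For every nonempty closed convex set $D\subseteq X$ the equation
$x=P_Dz(x)$ has exactly one solution $x_D$, and
\begin{equation}\label{eq:err}
(1-\kappa)\norm{x_D-v}_X\le\norm{T_Dv-v}_X\quad\text{for all }v\in X,
\end{equation}
where $T_Dv:=P_D\big(v+\gamma(z(v)-v)\big)$.
\end{lemma}

\begin{proof}
Put $c:=1-\alpha_0/\alpha\in(0,1]$, $L:=1+\norm{K}$, $\gamma:=c/L^2$ and
$\kappa:=(1-c^2/L^2)^{1/2}$. By Lemma \ref{lem:K},
\[
\norm{h+\gamma(Kh-h)}_X^2\le(1-2\gamma c+\gamma^2L^2)\norm{h}_X^2=\kappa^2\norm{h}_X^2
\qquad(h\in X).
\]
As $P_D$ is nonexpansive, $T_D$ is a contraction with constant $\kappa$ and has a unique
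fixed point $x_D$. The equations $x=T_Dx$ and $x=P_Dz(x)$ are equivalent, since both
say that $x\in D$ and $(z(x)-x,v-x)_X\le0$ for all $v\in D$. Finally, for $v\in X$,
\[
\norm{x_D-v}_X\le\norm{T_Dx_D-T_Dv}_X+\norm{T_Dv-v}_X
\le\kappa\norm{x_D-v}_X+\norm{T_Dv-v}_X.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:unique}
Under Assumption \ref{ass} each of the games \eqref{P} and \eqref{PAL} has exactly one
equilibrium.
\end{theorem}

\begin{proof}
Lemma \ref{lem:contr} with $D=C$ shows that \eqref{eq:fix} is uniquely solvable.
\end{proof}

\section{Newton Iteration for the Augmented NEP}\label{sec:newton}
In this section Assumption \ref{ass} is in force, $\bar u$ is the equilibrium, and
$\bar x=(\bar u,w(\bar u)_+)$ is the solution of \eqref{eq:fix}. We recall the method
and show that its steps are further instances of Lemma \ref{lem:contr}.

\subsection{The Iteration}
The following is \cite[Algorithm 2]{KP}.

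\begin{algorithm}[H]
\caption{Newton iteration for \eqref{PAL}}\label{alg}
Start from $u_0\in U$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Put $x_k:=(u_k,w(u_k)_+)$ and, for $\nu=1,\dots,N$,
\begin{align*}
\Aset_k^{\nu,a}&:=\{-\tfrac1\alpha p^\nu(x_k)\le u_a^\nu\},&
\Aset_k^{\nu,b}&:=\{-\tfrac1\alpha p^\nu(x_k)\ge u_b^\nu\},\\
\Iset_k^\nu&:=\Omega\setminus(\Aset_k^{\nu,a}\cup\Aset_k^{\nu,b}),&
\Yset_k&:=\{w(u_k)>0\}.
\end{align*}
\item Stop if $k\ge1$ and all these sets agree with those of index $k-1$.
\item Determine $u_{k+1}\in U$ from the linear system
\begin{equation}\label{eq:step}
u_{k+1}^\nu=\begin{cases}
u_a^\nu&\text{on }\Aset_k^{\nu,a},\\
-\frac1\alpha p^\nu\big(u_{k+1},\chi_{\Yset_k}w(u_{k+1})\big)&\text{on }\Iset_k^\nu,\\
u_b^\nu&\text{on }\Aset_k^{\nu,b},
\end{cases}\qquad\nu=1,\dots,N.
\end{equation}
\end{enumerate}
\end{algorithm}

System \eqref{eq:step} is the semi-smooth Newton equation $G_k(u_{k+1}-u_k)=-G(u_k)$ for
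\[
G(u)=u-P_{\Uad}\big(-\tfrac1\alpha p(u,w(u)_+)\big),\qquad
(G_kh)^\nu=h^\nu+\tfrac1\alpha\chi_{\Iset_k^\nu}S_\nu^*(\chi_\nu+\rho\chi_{\Yset_k})Sh,
\]
written out by means of $w(u_k)_+=\chi_{\Yset_k}w(u_k)$. We work with \eqref{eq:step}
only.

To express the step in $X$, consider for given $x\in X$ the following equation for
$x^+\in X$:
\begin{equation}\label{eq:plus}
x^+=\begin{cases}
a&\text{on }\{z(x)\le a\},\\
z(x^+)&\text{on }\Iset(x):=\{a<z(x)<b\},\\
b&\text{on }\{z(x)\ge b\}.
\end{cases}
\end{equation}
The first and third case overlap only where $a=b$, so they are consistent. For $x=x_k$
and $x^+=(u^+,\lambda^+)$, the last component of \eqref{eq:plus} says
$\lambda^+=\chi_{\Yset_k}w(u^+)$, and the other components then become \eqref{eq:step}.
Thus the solutions of the two systems correspond to each other by
\begin{equation}\label{eq:link}
x_k^+=\big(u_{k+1},\chi_{\Yset_k}w(u_{k+1})\big).
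\end{equation}

\subsection{Convergence Analysis}
It suffices to study one step.

\begin{lemma}\label{lem:step}
For every $x\in X$ equation \eqref{eq:plus} has exactly one solution $x^+$, and
\[
\norm{x^+-\bar x}_X=o(\norm{x-\bar x}_X)\qquad\text{as }x\to\bar x.
\]
\end{lemma}

\begin{proof}
Let $D$ be the closed affine subspace of all $v\in X$ that agree with $P_Cz(x)$ outside
$\Iset(x)$. The projection $P_D$ keeps a function on $\Iset(x)$ and replaces it by
$P_Cz(x)$ elsewhere. So \eqref{eq:plus} is the equation $x^+=P_Dz(x^+)$. By
Lemma \ref{lem:contr} it is uniquely solvable, and
\begin{equation}\label{eq:r}
(1-\kappa)\norm{x^+-\bar x}_X\le\norm{r}_X,\qquad
r:=T_D\bar x-\bar x=\begin{cases}
a-\bar x&\text{on }\{z(x)\le a\},\\
\gamma(z(\bar x)-\bar x)&\text{on }\Iset(x),\\
b-\bar x&\text{on }\{z(x)\ge b\}.
\end{cases}
\end{equation}

We note two pointwise properties of $r$. First,
\[
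|r|\le|z(x)-z(\bar x)|=|K(x-\bar x)|.
\]
Outside $\Iset(x)$ this holds because $r=P_Cz(x)-P_Cz(\bar x)$. On $\Iset(x)$ it holds
because $\gamma\le1$, $z(x)\in[a,b]$, and $\bar x$ is the point of $[a,b]$ nearest to
$z(\bar x)$. In particular $r=0$ if $x=\bar x$.

Second, the three values in \eqref{eq:r} do not depend on $x$. At each point let
$\delta$ be the smallest nonzero member of
$\{1,\ |a-\bar x|,\ \gamma|z(\bar x)-\bar x|,\ |b-\bar x|\}$. Then $\delta$ is a
positive measurable function independent of $x$, and at each point $r=0$ or
$|r|\ge\delta$. In both cases $|r|\le(2|r|-\delta)_+$.

Write $x=\bar x+th$ with $t>0$ and $\norm{h}_X=1$. The two properties give
\[
\frac{\norm{r}_X}{t}\le\varphi_t(Kh),\qquad\text{where }
\varphi_t(g):=\norm{(2|g|-\delta/t)_+}_X .
\]
For fixed $g\in X$ dominated convergence shows $\varphi_t(g)\to0$ as $t\to0$, and every
$\varphi_t$ is Lipschitz on $X$ with constant $2$. Since $K$ is compact, for each
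$\varepsilon>0$ the image of the unit sphere has a finite $\varepsilon$-net
$g_1,\dots,g_m$. Hence
$\norm{r}_X/t\le2\varepsilon+\max_j\varphi_t(g_j)\le3\varepsilon$ for all small $t$,
uniformly in $h$. With \eqref{eq:r} this proves the claim.
\end{proof}

\begin{theorem}[\textbf{Convergence of the Newton iteration}]\label{thm:newton}
Under Assumption \ref{ass} all steps of Algorithm \ref{alg} are uniquely solvable for
every $u_0\in U$, and the following holds.
\begin{itemize}
\item[a)] If $\norm{u_0-\bar u}_U$ is small enough, then the iterates (continued without
the stopping test) converge superlinearly, that is, $u_k\to\bar u$ in $U$ and
$\norm{u_{k+1}-\bar u}_U=o(\norm{u_k-\bar u}_U)$.
\item[b)] If the stopping test is met at index $k$, then $u_k=\bar u$.
\end{itemize}
\end{theorem}

\begin{proof}
Unique solvability follows from Lemma \ref{lem:step} and \eqref{eq:link}.

a) By \eqref{eq:link}, and because $w\mapsto w_+$ is nonexpansive,
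\[
\alpha\norm{u_{k+1}-\bar u}_U^2\le\norm{x_k^+-\bar x}_X^2,\qquad
\norm{x_k-\bar x}_X^2\le(\alpha+\rho\norm{S}^2)\norm{u_k-\bar u}_U^2 .
\]
So by Lemma \ref{lem:step} there is, for every $\varepsilon>0$, an $\eta>0$ such that
$\norm{u_k-\bar u}_U\le\eta$ implies
$\norm{u_{k+1}-\bar u}_U\le\varepsilon\norm{u_k-\bar u}_U$. The choice
$\varepsilon=\frac12$ gives local convergence by induction. Since $\varepsilon$ is
arbitrary, the convergence is superlinear.

b) From $\Yset_{k-1}=\Yset_k$ and \eqref{eq:link} we get $x_{k-1}^+=x_k$. The three sets
in \eqref{eq:plus} are the same for $x=x_{k-1}$ and for $x=x_k$. Therefore
\eqref{eq:plus} reads $x_k=P_Cz(x_k)$, and so $x_k=\bar x$.
\end{proof}

If the observation domains coincide, then every $B_\nu$ vanishes and $\alpha_0=0$. This
recovers the corresponding statements of \cite{KP} as well.

\begin{corollary}
If $\Omega_1=\dots=\Omega_N$, the conclusions of Theorems \ref{thm:unique} and
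\ref{thm:newton} hold for every $\alpha>0$.
\end{corollary}

\begin{remark}
The active-set method \cite[Algorithm 3]{KP} is \eqref{eq:step} with the state and the
adjoint states kept as unknowns, so Theorem \ref{thm:newton} covers it. One may also
take the new active sets from the adjoint states of the last linear solve, without
recomputing them. This variant is the plain iteration $x\mapsto x^+$, which converges
locally superlinearly in $X$ by Lemma \ref{lem:step}.
\end{remark}

\titleformat{\section}{\bfseries}{}{0em}{}
\end{document}
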